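# A pointwise maximum argument for Nemyckii operators and the local convergence of semi-smooth Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Schiela's theorem on local superlinear convergence of semi-smooth Newton methods in $L_p$. The hypotheses are those of the original: the inverse linearizations are uniformly bounded from $L_q$ to $L_p$, and the relative remainder vanishes continuously at the solution and maps $L_p$ into $L_s$, where $1/s=1/q-1/p>0$. No growth condition is assumed or derived. Instead, we obtain an integrable majorant by choosing, at each point of the domain, the member of a sequence that has the largest remainder. The known rates of convergence, which hold under additional bounds on the remainder, are then derived from one estimate of a distribution function.

**AMS MSC 2020:** 49M15, 47H30, 65J15

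**Keywords:** Nemyckii operators, semi-smooth Newton methods, superlinear convergence

## 1 Introduction

Optimality systems in PDE constrained optimal control often consist of a linear differential operator and a nonsmooth pointwise nonlinearity. Newton's method can converge superlinearly for such systems, provided that the linearized equation improves integrability. The proofs of Hintermüller, Ito and Kunisch [6] and of Ulbrich [11] estimate the remainder separately on several parts of the domain.

Schiela [9, Theorem 3.2] (see also [10]) found a more general and more transparent route. By the Hölder inequality, it suffices that the Nemyckii operator of the relative remainder is continuous at zero. His theorem assumes only pointwise continuity at zero and the *acting condition* that this operator maps $L_p$ into $L_s$ with $s<\infty$. The difficulty therefore lies in a local version of Krasnoselskii's continuity theorem. In [9] that result is proved for uniformly bounded functions, and the general case is referred to the literature.

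There are two established approaches to it. If a growth bound is available, one passes to a dominated subsequence and applies Lebesgue's theorem (cf. [2, Proposition 2]). To start from the acting condition, one must first prove that it implies such a bound. This is a theorem in its own right, known for Carathéodory functions on separable spaces (cf. [1], and [8, Theorem 3.1] as restated in [3, Theorem 2.1]). Alternatively, Krasnoselskii [7, Chapter I] argues by contradiction. He constructs inductively a subsequence and disjoint sets on which its images concentrate, and then patches the pieces together.

The purpose of this note is to show that neither the growth bound nor the inductive construction is needed. A nonnegative null sequence has a largest term. Choosing that term at each point produces a single function in $L_p$ whose image dominates all the images in the sequence. With this observation, the whole convergence theorem follows from dominated convergence and the inequalities of Minkowski and Hölder.

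The argument has clear precedents. The reduction to a continuity statement is Schiela's, and the idea of applying the acting condition to a patched function is Krasnoselskii's. The realization of a pointwise maximum by one measurable function is the idea of the Krasnoselskii–Ladyzhenskii lemma (cf. [1]), which maximizes a Carathéodory function over an interval. Our contribution is to maximize over the given sequence only. This needs no selection theorem, no compactness, and no continuity away from zero. We are not aware of this shortcut in the literature, although in so classical a subject it may have been noticed before.

Section 2 contains the continuity lemma. In Section 3 we prove the convergence theorem, which completes the main argument. Sections 3.1 and 3.2 are supplements on rates of convergence and on the max-function.

## 2 Nemyckii Operators at a Point of Continuity

Let $\Omega\subset\mathbb R^d$ be a bounded domain with Lebesgue measure, and let $\mathcal X,\mathcal Y$ be Banach spaces, with norms denoted by $|\cdot|$. Measurability of vector valued functions means strong measurability, and $\|\cdot\|_p$ is the norm of $L_p$. A function $\psi:\mathcal X\times\Omega\to[0,\infty)$ defines the Nemyckii operator
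$$\Psi(\delta)(t):=\psi(\delta(t),t).$$

**Lemma 2.1 (Continuity at zero).** *Let $1\le p\le\infty$ and $1\le s<\infty$. Assume that, for almost every $t$, the function $\psi(\cdot,t)$ is continuous at $0$ with $\psi(0,t)=0$. Assume also that $\Psi$ maps $L_p(\Omega,\mathcal X)$ into $L_s(\Omega)$. Then $\|\Psi(\delta)\|_s\to0$ as $\|\delta\|_p\to0$.*

*Proof.* Otherwise there are $\varepsilon>0$ and functions $\delta_1,\delta_2,\dots$ with $\|\delta_n\|_p\le2^{-n}$ and $\|\Psi(\delta_n)\|_s\ge\varepsilon$. The function $h:=\sum_n|\delta_n|$ satisfies $\|h\|_p\le1$, so it is finite almost everywhere. After discarding a null set, we thus have $\delta_n(t)\to0$, and hence $g_n(t):=\psi(\delta_n(t),t)\to0$, for every $t$.

A nonnegative null sequence has a largest term. Let $N(t)$ be the first index $n$ with $g_n(t)=\sup_j g_j(t)$, and put
$$z(t):=\delta_{N(t)}(t).$$
The sets $\{N\le n\}=\bigcup_{k\le n}\{g_k=\sup_j g_j\}$ are measurable, and $z=\delta_n$ on $\{N=n\}$. So $z$ is measurable, and $|z|\le h$ gives $z\in L_p(\Omega,\mathcal X)$. By construction and by the acting condition,
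$$0\le g_n\le\Psi(z)\in L_s(\Omega)\qquad\text{for all }n.$$
Dominated convergence yields $\|g_n\|_s\to0$, a contradiction. $\square$

**Remark 2.2.** The choice $\psi(\xi,t)=|f(x_*(t)+\xi,t)-f(x_*(t),t)|$ recovers the continuity lemma [9, Lemma 2.1], and also covers $p=\infty$. If $s^{-1}+2p^{-1}=1$, then Lemma 2.1 and the Hölder inequality give $\|\Psi(\delta)|\delta|^2\|_1=o(\|\delta\|_p^2)$. This is the remainder estimate behind the second order sufficient conditions in [9, Theorem 4.2].

**Remark 2.3.** Under a bound $\psi(\xi,t)\le a(t)+b|\xi|^{p/s}$ with $a\in L_s$, one could use the usual majorant $a+bh^{p/s}$. The gain lies in dispensing with this bound, which for general $\mathcal X$ does not even follow from the hypotheses. For example, take $\mathcal X=\ell_2(\Omega)$ and $\psi(\xi,t)=e^{|\xi_t|}-1$, which has no polynomial bound. A measurable $\delta$ is essentially separably valued, so it involves only countably many coordinates. Hence $\Psi(\delta)=0$ almost everywhere.

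## 3 Semi-Smooth Newton Methods

We work in the setting of [9, Section 3]. Let $X$ be a reflexive Banach space, continuously embedded in $L_2(\Omega,\mathcal X)$, and let $x_*\in X$ solve
$$G(x):=\mathcal Dx+F(x)=0.$$
Here $\mathcal D:X\to X^*$ is linear and $F(x)(t)=f(x(t),t)$ with $f:\mathcal X\times\Omega\to\mathcal Y$. We fix a pointwise linearization $f':\mathcal X\times\Omega\to\mathcal L(\mathcal X,\mathcal Y)$, which need not be a classical derivative, and set
$$(F'(x)v)(t):=f'(x(t),t)v(t),\qquad G'(x):=\mathcal D+F'(x).$$
For $x,v\in X$, the functions $F(x)$ and $F'(x)v$ are assumed to be measurable and to represent elements of $X^*$. A Newton step is the map
$$x\mapsto x_+:=x-G'(x)^{-1}G(x).$$

Let $1\le q<p\le\infty$. The *smoothing property* is the following assumption.

**(S)** There are $\rho,M>0$ such that, for every $x\in X$ with $\|x-x_*\|_p\le\rho$, the operator $G'(x):X\to X^*$ is bijective and
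$$\|G'(x)^{-1}l\|_p\le M\|l\|_q\qquad\text{for all } l\in X^*\cap L_q(\Omega,\mathcal Y).$$

For $\beta\ge1$ we define the relative remainder by $\psi_\beta(0,t):=0$ and
$$\psi_\beta(\xi,t):=\frac{|f'(x_*(t)+\xi,t)\xi-f(x_*(t)+\xi,t)+f(x_*(t),t)|}{|\xi|^\beta}\qquad(\xi\ne0).$$
Its Nemyckii operator is denoted by $\Psi_\beta$.

*Local superlinear convergence* means that, for all $x_0\in X$ with $\|x_0-x_*\|_p$ sufficiently small, the Newton iterates $x_n$ are defined, converge to $x_*$ in $L_p$, and satisfy $\|x_{n+1}-x_*\|_p=o(\|x_n-x_*\|_p)$. The *rate* is $\beta$ if moreover $\|x_{n+1}-x_*\|_p\le C\|x_n-x_*\|_p^\beta$.

**Theorem 3.1 (Superlinear convergence; [9, Theorem 3.2]).** *Let $G(x_*)=0$, and let (S) hold with $1\le q<p\le\infty$.*

*(i) Suppose that $\psi_1(\cdot,t)$ is continuous at $0$ for almost every $t$, and that $\Psi_1$ maps $L_p(\Omega,\mathcal X)$ into $L_s(\Omega)$, where $q^{-1}=s^{-1}+p^{-1}$. Then Newton's method converges locally superlinearly to $x_*$ in $L_p$.*

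*(ii) Suppose that $\beta>1$ and that $\Psi_\beta$ maps some ball around $0$ in $L_p(\Omega,\mathcal X)$ into a bounded subset of $L_s(\Omega)$, where $q^{-1}=s^{-1}+\beta p^{-1}$. Then Newton's method converges locally superlinearly to $x_*$ in $L_p$ with rate $\beta$.*

*Proof.* In case (i) put $\beta=1$. Let $x=x_*+\delta\in X$ with $\|\delta\|_p$ small. Since $G(x_*)=0$ and $\mathcal D$ is linear,
$$G'(x)(x_+-x_*)=G'(x)\delta-G(x)+G(x_*)=F'(x)\delta-F(x)+F(x_*).$$
The right hand side has pointwise norm $\Psi_\beta(\delta)|\delta|^\beta$. Hence (S) and the Hölder inequality give
$$\|x_+-x_*\|_p\le M\,\|\Psi_\beta(\delta)\|_s\,\|\delta\|_p^\beta.\tag{1}$$

In case (i) we have $s<\infty$ because $q<p$. By Lemma 2.1, the right hand side of (1) is $o(\|\delta\|_p)$. In case (ii) it is $O(\|\delta\|_p^\beta)$ by assumption.

In both cases there is $\rho_0\in(0,\rho]$ such that $\|x_+-x_*\|_p\le\frac12\|\delta\|_p$ whenever $\|\delta\|_p\le\rho_0$. Iterates that start in this ball are therefore defined, remain in it, and converge to $x_*$. Applying (1) to them gives the asserted speed. $\square$

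The Baire–Carathéodory assumption of [9] ensures that $\Psi_\beta(\delta)$ is measurable. This is already part of the requirement $\Psi_\beta(\delta)\in L_s$, so we did not need to state it.

### 3.1 Rates from the Distribution Function

Rates can also be obtained from a bound on the size of the sets where the remainder is large. Following [9, Section 3.1], which builds on Ulbrich's work, assume that there are $\alpha>1$ and $\gamma,K>0$ such that $\Psi_\alpha(\delta)$ is measurable and
$$\big|\{\Psi_\alpha(\delta)>\varepsilon^{1-\alpha}\}\big|\le K\varepsilon^\gamma\qquad\text{for all }\varepsilon>0,\ \|\delta\|_p\le\rho.\tag{2}$$
Put
$$\beta_*:=\frac{1+\gamma q^{-1}}{1+\gamma p^{-1}},\qquad s^{-1}:=q^{-1}-p^{-1}.$$

In [9] the cases $\alpha<\beta_*$ and $\alpha>\beta_*$ have separate proofs. We treat them together by estimating the distribution function of $\Psi_1(\delta)$. The estimate is an instance of the standard Hölder inequality for weak Lebesgue spaces (cf. [5, Section 1.1]), and we include its proof.

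**Theorem 3.2 (Rates; cf. [9, Theorems 3.6 and 3.7]).** *Let $G(x_*)=0$, and assume (S) with $1\le q<p\le\infty$ and (2). If $\alpha\ge\beta_*$, assume in addition that $\|\Psi_1(\delta)\|_\infty\le L$ for all $\|\delta\|_p\le\rho$. Then there is $C$ such that, for all $x\in X$ with $\eta:=\|x-x_*\|_p>0$ sufficiently small,*
$$\|x_+-x_*\|_p\le C\begin{cases}\eta^\alpha&\text{if }\alpha<\beta_*,\\ \eta^{\beta_*}|\ln\eta|^{1/s}&\text{if }\alpha=\beta_*,\\ \eta^{\beta_*}&\text{if }\alpha>\beta_*.\end{cases}$$
*In particular, Newton's method converges locally superlinearly in $L_p$, with rate $\min\{\alpha,\beta_*\}$ if $\alpha\ne\beta_*$.*

*Proof.* Let $\delta:=x-x_*$, let $\eta\le\min\{\rho,\frac12\}$, and set
$$g:=\Psi_1(\delta)=\Psi_\alpha(\delta)|\delta|^{\alpha-1},\qquad k^{-1}:=\gamma^{-1}+p^{-1},\qquad a:=(\alpha-1)s.$$
Then $\beta_*=1+k/s$, so the three cases correspond to $a<k$, $a=k$ and $a>k$.

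Given $\mu>0$, put $\varepsilon:=(\eta/\mu)^{k/\gamma}$. At any point where $g>\mu^{\alpha-1}$, we have $\Psi_\alpha(\delta)>\varepsilon^{1-\alpha}$ or $|\delta|>\varepsilon\mu$. By (2), the first inequality holds on a set of measure at most $K(\eta/\mu)^k$. If $p<\infty$, Chebyshev's inequality shows that the second holds on a set of measure at most $(\eta/(\varepsilon\mu))^p=(\eta/\mu)^k$. If $p=\infty$, it holds only on a null set, since then $\varepsilon\mu=\eta$. Thus
$$\big|\{g>\mu^{\alpha-1}\}\big|\le\min\{|\Omega|,\,(K+1)(\eta/\mu)^k\}.\tag{3}$$

Put $\Lambda:=\infty$ if $a<k$, and $\Lambda:=\max\{1,L\}^{1/(\alpha-1)}$ otherwise. By the layer cake formula and (3),
$$\|g\|_s^s=a\int_0^\Lambda\mu^{a-1}\big|\{g>\mu^{\alpha-1}\}\big|\,d\mu\le|\Omega|\,\eta^a+a(K+1)\,\eta^k\int_\eta^\Lambda\mu^{a-k-1}\,d\mu.$$
In the three cases this is $O(\eta^a)$, $O(\eta^k|\ln\eta|)$ and $O(\eta^k)$, respectively, with constants independent of $\delta$. Taking $s$-th roots and using (1) with $\beta=1$ proves the estimate. Each of the three bounds is $o(\eta)$, so convergence follows as in Theorem 3.1. $\square$

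### 3.2 Application to the Max-Function

For illustration we check the hypotheses on the remainder for the standard example of [6, 9] (see [4] for a textbook account). Let $f(x)=\max(x,0)$, with $f'(x)=1$ for $x>0$ and $f'(x)=0$ otherwise. Since $f(x)=f'(x)x$, the remainder is
$$f'(x_*+\xi)\xi-f(x_*+\xi)+f(x_*)=\big(f'(x_*)-f'(x_*+\xi)\big)x_*.$$
It vanishes unless $0<|x_*(t)|\le|\xi|$, and its modulus is at most $|x_*(t)|$. Hence $\psi_1\le1$, and $\psi_1(\cdot,t)$ vanishes near $0$. So Theorem 3.1(i) applies whenever (S) holds.

Moreover, $\psi_\alpha(\xi,t)\le|x_*(t)|^{1-\alpha}$ wherever $\psi_\alpha(\xi,t)\ne0$. If $|\{0<|x_*|<\varepsilon\}|\le K\varepsilon^\gamma$ for all $\varepsilon>0$, then (2) therefore holds for every $\alpha>1$. Under (S), Theorem 3.2 gives the rate $\beta_*$. For $\gamma=q=1$ and $p=\infty$ this is the quadratic convergence obtained in [9].
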